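# STOCHASTIC APPROXIMATION UNDER LONG RANGE DEPENDENT TRAFFIC: METASTABLE HIERARCHY AND SELECTION OF EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We determine which equilibria a stochastic approximation scheme selects when it is driven by infinite source Poisson traffic with power law session lengths. The iterates are confined to a ball, and the update depends on the session counts up to a finite cap and contains an i.i.d. term with a density. Each averaged o.d.e. has a Liapunov function and finitely many hyperbolic equilibria, and a generic nondegeneracy condition is imposed. We construct a finite hierarchy of polynomial time scales and metastable classes by an explicit recursion. For stepsizes of order $n^{-\kappa}$, it identifies the possible limit sets in mean for all but finitely many $\kappa\in(0,1)$. For constant stepsizes, it gives the exact exponents of the transition probabilities between classes at all noncritical scales. These exponents are not in general given by the fewest long sessions that can cause a transition. In a scalar example with tail index $1<\alpha<2$ and stepsize $a$, escape takes $a^{-\alpha^2+o(1)}$ steps.

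**Key words:** stochastic approximation, long range dependence, heavy tails, infinite source Poisson model, o.d.e. limit, metastability

## 1 Introduction

We study the following scheme in $\mathbb R^d$:
$$x_{n+1}=x_n+a(n)[H(x_n,Y_n)+M_{n+1}],\tag{1}$$
where

- $Y_n\in\mathbb Z_+^r$ counts, by type, the sessions active at time $n$. A session with type $i$, start $b\in\mathbb Z$ and length $\ell\ge1$ is active for $b\le n<b+\ell$. The numbers of sessions with given $(i,b,\ell)$ are independent Poisson variables with means $\mu_i(\ell)=\ell^{-\alpha_i-1+o(1)}$, where $\alpha_i>1$.
- $H(\cdot,y)$ is smooth, and $H(x,y)=H(x,y\wedge K)$ for some integer $K$, the minimum being taken componentwise.
- $\{M_n\}$ are i.i.d., bounded, of mean zero, have a bounded density, and are independent of the sessions.
- For some closed ball $X$ centred at the origin, $\langle x,H(x,y)+v\rangle<0$ for all $x\in\partial X$, all $y$, and all $v$ in the support of $M_1$. The initial point is a nonrandom point of $X$.
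- $\{a(n)\}$ are positive, non-increasing, and small enough for the preceding condition to keep the iterates in $X$.

The $i$th component of $\{Y_n\}$ has covariance $n^{1-\alpha_i+o(1)}$ at lag $n$, so it is long range dependent when $\alpha_i<2$.

While a vector $k\in\mathbb Z_+^r$ of additional sessions stays active, the iterates track the o.d.e.
$$\dot x(s)=h_k(x(s)),\qquad h_k(x):=E[H(x,Y_0+k)].\tag{2}$$
The usual limiting o.d.e. is the case $k=0$. Stable zeros will be called *sinks*. We assume:

**(A1)** Each $h_k$ has finitely many zeros in $X$, all hyperbolic, and there is a $C^1$ function $V_k$ with $\langle\nabla V_k,h_k\rangle<0$ at all other points of $X$.

We also need a nondegeneracy condition (A2), stated in section 2. The appendix shows that (A1) implies (A2) for generic $H$.

From the trajectories of (2) and the indices $\alpha_i$ alone, section 2 constructs numbers
$$1=\tau_0<\tau_1<\dots<\tau_J<\tau_{J+1}=\infty$$
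and, for each $j\le J$, a family $\mathcal Q_j$ of disjoint nonempty sets of sinks of $h_0$. Our main result is:

**Theorem 1** Assume (A1) and (A2), and let $a(n)=\Theta(n^{-\kappa})$ with $\tau_j<1/\kappa<\tau_{j+1}$. Then there are a random $Q\in\mathcal Q_j$ and a constant $\gamma>0$ such that:

(i) $E[\operatorname{dist}(x_n,Q)^p]\to0$ for every $p>0$.

(ii) Almost surely, for every sink $e$ of $h_0$ and all small $\rho>0$, the number of $m\le n$ with $\|x_m-e\|<\rho$ is $n^{1-o(1)}$ if $e\in Q$, and $O(n^{1-\gamma})$ otherwise.

(iii) If the scheme is started at time $n_0$ from a fixed point in the basin of a sink belonging to $q\in\mathcal Q_j$, then $P(Q=q)\to1$ as $n_0\to\infty$.

In particular, if $\mathcal Q_j=\{\{e\}\}$, the iterates converge in mean to $e$ from every initial point, however many sinks $h_0$ has. Two typical settings are:

1. *Gradient schemes with a changing user population:* $H(x,y)=-\nabla_xF(x,y)$, where $F(\cdot,y)$ is a nonconvex cost determined by the active users.
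2. *Measurement based fixed point seekers:* $H(x,y)=F(x,y)-x$, where the measured load saturates at a capacity $K$.

Anantharam and Borkar [1] proved convergence in mean to a unique globally stable equilibrium when the noise has fractional Brownian and stable components. They motivate these components through [11], where both arise as scaling limits of the infinite source Poisson model. We work with that model itself, because the scaling limits do not retain the interaction of individual sessions with the dynamics. For several equilibria, [1] remarks that the iterates approach the set on which the Liapunov function is stationary, which leaves open where in that set they go. The recent finite time bounds of [7] also concern a unique equilibrium.

For light tailed independent noise, selection is governed by the Freidlin–Wentzell theory [8], [2], whose time scales are exponential. Heavy tailed Lévy noise gives a single polynomial scale [9] and a threshold for polynomial cooling [13]. For truncated heavy tailed i.i.d. noise, Wang and Rhee [15], [16] find escape times of order roughly $a^{-1-m(\alpha-1)}$, where $m$ is the least number of large jumps needed. Likewise, Borst and Zwart [6] show that overflow of a fluid queue fed by our traffic is caused by a minimal combination of concurrent long sessions.

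The main contribution here is a theory in which such counting is only the first step. A very long session changes the o.d.e. for so long that other rare events become typical while it lasts. Waiting for one such session can be faster than waiting for a coincidence of several shorter ones, and the effect can be nested. Tail indices therefore get multiplied as well as added. Theorem 3 shows this in dimension one, with bounded noise and with stepsizes that may satisfy the Robbins–Monro conditions.

We use the o.d.e. approach [5], [3] on the shortest time scale. We then merge recurrent classes scale by scale, an idea taken from [8] and from the theory of perturbed Markov chains (e.g., [4]). The new difficulty is that a session outlives the transitions that occur during it. To handle this, costs are attached to *words* of session starts and ends. Section 2 defines the hierarchy and treats the shortest scale. Section 3 proves matching bounds at every scale, and section 4 proves Theorem 1. Section 5 treats constant stepsizes, section 6 gives the example, and section 7 has concluding remarks.

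The letters $C$ and $\gamma$ denote positive constants whose values may change from line to line.

## 2 Preliminaries

Put $\beta_i:=\alpha_i-1$ and $\beta:=\min_i\beta_i$. We call $k\in\mathbb Z_+^r$ a *load*, and regard a sink of $h_k$ as carrying the label $k$.

A *word* $w$ is a finite string of letters $+i$ and $-i$, which raise and lower the $i$th component of the load by one. Its length is $|w|$. In a triple $(e,w,e')$ it is understood that $w$ leads from the load of $e$ to that of $e'$ through nonnegative loads. An *extension* $w^+$ of $w$ is obtained by inserting pairs, each made of a letter $+i$ and a later letter $-i$. We write $\beta(w^+/w)$ for the sum of $\beta_i$ over the inserted pairs.

An *$\epsilon$-solution with word $w$* is a continuous path $x:[0,T]\to X$ together with a piecewise constant load $k(\cdot)$, whose changes spell $w$ and may be simultaneous, such that
$$\Big\|x(s')-x(s)-\int_s^{s'}h_{k(v)}(x(v))\,dv\Big\|\le\epsilon\qquad(0\le s'-s\le1).$$
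Write $e\xrightarrow{w}e'$ if some $0$-solution with word $w$ starts at the sink $e$ and ends in the basin of the sink $e'$. Our nondegeneracy condition is:

**(A2)** If for every $\epsilon>0$ some $\epsilon$-solution with word $w$ starts within $\epsilon$ of $e$ and ends within $\epsilon$ of $e'$, then $e\xrightarrow{w}e'$.

**The hierarchy.** A *stage* consists of a scale $\tau$, a family of disjoint nonempty sets of sinks (*classes*) for each load, and costs $c(q,w,q')\in[0,\infty]$ for classes $q,q'$. A triple $(q,\emptyset,q)$ is called *trivial*. At stage $0$ we take $\tau=1$, the classes are single sinks, and
$$c(e,w,e'):=\min\{\beta(w^+/w):e\xrightarrow{w^+}e'\}.$$
An empty minimum is $\infty$.

Given a stage, let $\Delta$ be the minimum of $c(q,\emptyset,q')$ over distinct classes of equal load. A *route* for $(q,w,q')$ consists of an extension $w^+$, a factorization $w^+=w_1\cdots w_p$ with $p\ge0$, and classes $q=q_0,\dots,q_p=q'$ such that no $(q_{l-1},w_l,q_l)$ is trivial. For finite $t\in(\tau,\tau+\Delta]$, put $D:=t-\tau$ and
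$$c^t(q,w,q'):=\min_{\text{routes}}\Big\{t\,\beta(w^+/w)+\sum_{l=1}^p\big[c(q_{l-1},w_l,q_l)+(|w_l|-1)D\big]\Big\}.\tag{3}$$

If $\Delta=\infty$, the construction stops. Otherwise put $\tau':=\tau+\Delta$, and say that $q$ *leads to* $q'$ if $c^{\tau'}(q,\emptyset,q')=0$. Call $q$ *recurrent* if every class it leads to leads back to it. The next stage has scale $\tau'$. Its classes are obtained by merging recurrent classes that lead to each other and discarding the nonrecurrent ones. Its costs are given by $c^{\tau'}$, evaluated at any constituents.

We write $\tau_j$ for the scale of stage $j$, $c_j^t$ for the corresponding function (3), and $\mathcal Q_j$ for its classes of load $0$.

To interpret the costs, take stepsize $1/N$ and impose the load changes $w$ at random times in a window of $N^t$ steps. Then $N^{-c^t(q,w,q')}$ is the order of the probability of moving from $q$ to $q'$. The inserted pairs represent sessions about as long as the window.

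**Lemma 1** The construction is well defined and stops at a finite stage $J$. At each stage, $c(q,\emptyset,q')=0$ if and only if $q=q'$, and the same holds for $c^t$ when $t<\tau+\Delta$. Moreover,
$$\begin{aligned}c(q,ww',q'')&\le c(q,w,q')+c(q',w',q''),\\ c(q,w,q')&\le c(q,w^+,q')+\tau\beta(w^+/w).\end{aligned}\tag{4}$$

**Proof** We include two more properties in the induction. First, the costs take finitely many values in each bounded interval. Second, the classes depend on the load only through $k\wedge K$, and costs are unaffected by a change of initial load that preserves all truncated loads along the word. At stage $0$ these are clear. The first inequality in (4) follows there by waiting near the intermediate sink, and the second holds because an extension of an extension is an extension.

Every term in (3) is nonnegative, since $D\le\Delta$. Hence the minimum is attained, and $c^t$ inherits both properties. Concatenating routes and composing extensions gives (4) for $c^t$, with $t$ in place of $\tau$.

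Thus 'leads to' is reflexive and transitive, and every class leads to a recurrent one. By (4), the new costs do not depend on the choice of constituents. By recurrence, the empty word has positive cost between distinct new classes.

If $D<\Delta$, a route for $(q,\emptyset,q')$ with $q\ne q'$ contains either an inserted pair or a term $c-D>0$, so its cost is positive. Finally, two classes attaining $\Delta$ cannot both survive separately. The number of classes with load in $\{0,\dots,K\}^r$ therefore decreases at each step. □

**The shortest scale.** Let $N\to\infty$, $L:=\log N$ and $\theta:=L^{-4}$. Until section 4, all times lie in an interval of length at most $N^S$, with $S$ fixed but arbitrary, on which $a(n)=\Theta(1/N)$. Estimates hold for large $N$, uniformly in initial points and in the positions of intervals. *Negligible* means $O(N^{-A})$ for every $A$, and $N^{-\infty}:=0$.

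Call a session *long* if its length exceeds $NL^{-10}$, and *short* otherwise. Write $Y_n=Y_n^s+k_n$, where the load $k_n$ counts the active long sessions. The state $(k_n,x_n)$ is *at* the sink $e$ if $k_n$ is the load of $e$ and $\|x_n-e\|\le1/L$. It is *in* a class if it is at one of its sinks.

The start $b$ and end $b+\ell$ of a long session of type $i$ carry the letters $+i$ and $-i$, with ties ordered by a fixed rule. The session is *inside* $(m,n]$ if $m<b<b+\ell\le n$.

Let $\tau\ge1$ and $\eta\ge0$, and let $I$ be an interval with $|I|\le N^{\tau+\eta}$. Summing $(\ell+|I|)\mu_i(\ell)$ gives
$$E\big[\#\{\text{sessions of length}\ge N^\tau L^{-10}\text{ active during }I\}\big]\le N^{\eta-\beta+o(1)}.\tag{5}$$

Let $\pi$ be the law of $Y_0\wedge K$. Outside an event of negligible probability,
$$\Big|\sum_{n=m}^{m'-1}\big(\mathbf 1\{Y_n^s\wedge K=y\}-\pi(y)\big)\Big|\le\theta N\quad\text{for all }y\text{ and }0\le m'-m\le N.\tag{6}$$
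Indeed, the summands have mean $O(N^{-\beta/2})$ by (5). Each residue class modulo $\lceil NL^{-10}\rceil$ contributes at most $2L^{10}$ independent terms. By Hoeffding's inequality, their sum deviates from its mean by $L^6/4$ with probability at most $2e^{-L^2/C}$. From now on we condition on short sessions satisfying (6).

Interpolate the iterates linearly, giving step $n$ the duration $a(n)$. We call this o.d.e. time.

**Lemma 2** Outside an event of negligible probability, the interpolated iterates form an $O(\theta)$-solution on every interval of constant load.

**Proof** By Hoeffding's inequality we may assume that all sums of at most $N$ consecutive $M_n$ have norm at most $\theta N$. Over $O(N)$ steps, the sequences $a(n)$ and $a(n)H(x_n,y+k)$ have supremum and total variation $O(1/N)$. Summation by parts and (6) give
$$\sum_n a(n)\big[H(x_n,Y_n^s+k)+M_{n+1}-h_k(x_n)\big]=O(\theta)$$
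over such a range. □

The next lemma includes a quantitative form of avoidance of traps (cf. [14]).

**Lemma 3** Condition on all sessions, and suppose that the load equals $k$ on an interval of at least $NL^3$ steps. Except with negligible probability, the state at its end is at a sink. If the initial point lies in a fixed compact subset of the basin of $e$, this sink is $e$.

**Proof** Surround the zeros of $h_k$ by disjoint closed balls of small radius $\rho$. Let $z$ be an unstable zero, with unstable and stable subspaces $E^u$ and $E^s$.

Consider two sequences of iterates that use the same noise and remain in the ball about $z$. Their difference satisfies
$$\delta_{n+1}=\delta_n+a(n)\big[\partial_xH(z,Y_n)+O(\rho)\big]\delta_n.$$
By summation by parts and Gronwall's inequality, one unit of o.d.e. time multiplies the difference by $\exp(\partial h_k(z))+O(\rho+\theta)$. In an adapted norm and for small $\rho$, the cone $\{\|\delta^s\|\le\|\delta^u\|\}$ is therefore invariant, and $\|\delta^u\|$ grows geometrically in it.

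Fix $M_{m+2},M_{m+3},\dots$, and consider the set of values of $x_{m+1}$ for which the iterates stay in the ball for o.d.e. time $L^2$. It meets each translate of $E^u$ in a set of diameter $O(e^{-L^2/C})$, so its volume is $O(e^{-L^2/C})$. The conditional density of $x_{m+1}$ is $O(N^d)$. A union bound over $m$ shows that such a stay has negligible probability.

By Lemma 2 and Gronwall's inequality, $V_k$ increases by at most $O(\theta)$ over any o.d.e. time up to one unit. Over a unit that begins outside all the balls, it decreases by a fixed amount. Hence it decreases by a fixed amount in every period of length $L^2+2$ during which no ball about a sink is entered. Such a ball is thus entered within time $O(L^2)$.

Exponential stability then brings the iterates within $O(\theta)$ of the sink in further time $O(\log L)$, and keeps them there. The last assertion follows from Lemma 2 on a bounded time interval. □

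## 3 Transition estimates

Let $I=(m,n]$, and let $u=(u_1<\dots<u_{|w|})$ be times in $I$. Denote by $P_{I,x}^{k,w,u}$ the law of the scheme started at $x_m=x$ when the load is the sum of two parts:

- the nonrandom path that starts at $k$ and makes the changes $w$ at the times $u$;
- the counts of the random long sessions inside $I$.

We write $P_{I,x}^k$ when $w=\emptyset$. This law depends on $k$ only through $k\wedge K$, apart from labels. Put
$$Z_I(x,w,e'):=\sum_uP_{I,x}^{k,w,u}(\text{the state at time }n\text{ is at }e').$$

We shall often *cut* an interval. Conditionally on no random long session being active at any cut, the scheme evolves on the successive subintervals according to the kernels just defined. By (5), with at most $N^{\beta/2}$ cuts this condition fails with probability at most $N^{-\beta/2+o(1)}$. The same applies to (1) itself, with $k=0$, if the ends of the interval are counted as cuts.

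We also use the Mecke formula ([10], Chapter 4). For a Poisson process $\Pi$ with means $\mu$ on a countable set, and $\varphi\ge0$,
$$E\sum{}^{\ne}\varphi(\sigma_1,\dots,\sigma_m;\Pi)=\sum_{\sigma_1,\dots,\sigma_m}\prod_l\mu(\sigma_l)\;E\,\varphi\Big(\sigma_1,\dots,\sigma_m;\Pi+\sum_l\delta_{\sigma_l}\Big),$$
where the left sum runs over tuples of distinct points of $\Pi$, counted with multiplicity.

The following definitions refer to a given stage and to the law $P_{I,x}^k$.

A *rest time* is a time at which the state is in a class and every active long session has length at least $N^\tau$. A *passage* of type $(q,w,q')$ is an interval $(m,n]$ whose ends are rest times with states in $q$ and $q'$. Here $w$ lists the letters in $(m,n]$ of the long sessions that are not inside $(m,n]$.

A *pattern* $(u,\sigma)$ is a list $u$ of times together with a list $\sigma$ of triples $(i,b,\ell)$, not both empty. Its *origin* and *span* are the minimum and the diameter of the set of all its times, starts and ends. A passage *contains* the pattern if $u$ gives the times of its letters and $\sigma$ lists distinct long sessions inside it. The *mass* of a translation invariant family of patterns is the sum of $\prod_{(i,b,\ell)\in\sigma}\mu_i(\ell)$ over its members with origin $0$.

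For an integer $B$ and $0<\eta<\beta/4$, let $G$ be the event that the conclusion of Lemma 2 holds, that fewer than $B$ long sessions are active during any interval of length $N^{1+\eta}$, and that for this and every earlier stage:

- consecutive rest times are at most $N^{\tau+\eta}$ apart;
- there is no *chain* of $B$ distinct sessions of length at least $N^\tau$, in which each session after the first is active at some time within $N^{\tau+\eta}$ after the end of its predecessor.

We shall prove three statements by induction on the stage.

**(R)** For each $t>\tau$ there is $\gamma>0$ such that, under $P_{I,x}^k$ with $|I|\ge N^t$, the final state is in a class with probability at least $1-N^{-\gamma}$.

**(LB)** For each triple and each $\eta>0$ there is $s\le\tau+\eta$ such that, for $|I|=\lfloor N^s\rfloor$, every initial state in $q$ and every $e'\in q'$,
$$Z_I(x,w,e')\ge N^{\tau|w|-c(q,w,q')-\eta}.$$

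**(UB)** For each nontrivial triple and each $B,\eta$ there is a nonrandom translation invariant family of patterns of mass at most
$$N^{\tau(|w|-1)-c(q,w,q')+C\eta}$$
such that, on $G$, every passage of that type and of length at most $N^{\tau+\eta}$ contains a member of the family. The constant $C$ does not depend on $\eta$.

**Lemma 4** Suppose (R) holds up to the present stage. For every $A$ there is $B$, independent of $\eta$, such that $P_{I,x}^k(G^c)\le N^{-A}$.

**Proof** By (5) and the Mecke formula, the expected number of $B$-tuples violating either condition on sessions is $O(N^{S-(B-1)\beta/2})$.

Now divide an interval of length $\lfloor N^{\tau+\eta}\rfloor$ into $\lceil L^2\rceil$ nearly equal blocks. The number of long sessions active at some block boundary is Poisson with mean $o(1)$, so it is at most $L$ except with negligible probability. Condition on these sessions. At least $L^2-2L$ blocks contain none of their starts or ends.

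Given the past, each such block evolves according to some $P^{k'}$, and by (R) it ends in a class with probability at least $1/2$. Its end is then a rest time, since every long session active there covers the block. The probability that all these blocks fail is negligible. A union bound over intervals completes the proof. □

**Lemma 5** Let $t\ge1$ and $|I|\le N^{t+\beta/2}$. Let $U$ be a set of time vectors for an extension $w^+$ of $w$, in which the two letters of each inserted pair are $\Theta(N^t)$ apart. Then, up to a negligible additive error,
$$Z_I(x,w,e')\ge N^{-t(\beta(w^+/w)+|w^+|-|w|)-o(1)}\sum_{u\in U}P_{I,x}^{k,w^+,u}(\text{final state at }e').$$

**Proof** An inserted pair of type $i$ specifies a session with mean $N^{-t(\beta_i+2)+o(1)}$. Fix the times of $w$ and apply the Mecke formula to the $m$ inserted sessions. Its left side is at most $E[W^m;\ \text{final state at }e']$, where $W$ counts the sessions inside $I$ with length in the given range. By (5), $W$ is Poisson with mean $o(1)$, so $E[W^m;W>L]$ is negligible. Since $L^m=N^{o(1)}$, summing over the times of $w$ proves the claim. □

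**Lemma 6** Stage $0$ satisfies (R), (LB) and (UB).

**Proof** With probability at least $1-N^{-\beta+o(1)}$, no random long session is active during the last $\lceil NL^3\rceil$ steps of $I$. Lemma 3 gives (R).

For (LB), take $1<s\le1+\min(\eta,\beta/2)$ and an optimal extension $w^+$ with $e\xrightarrow{w^+}e'$. Basins are open, so the durations between switches can be taken positive and varied over small intervals. Allow the first letter anywhere in the first $N$ steps. This gives $\Theta(N^{|w^+|})$ time vectors. For each of them the final state is at $e'$ with probability $1-o(1)$, by (5) and Lemmas 2 and 3. Now apply Lemma 5 with $t=1$.

For (UB), the letters of all long sessions in the passage spell an extension $w^+$ with $|w^+|<2B$. The iterates form an $O(B\theta)$-solution with this word. Only finitely many words are involved, so (A2) gives $e\xrightarrow{w^+}e'$ for large $N$. Take the family of all patterns of span at most $N^{1+\eta}$, made of long sessions, that spell such an extension. Each extension contributes mass at most
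$$N^{(1+\eta)(|w^+|-1)+o(1)}\prod_{\text{pairs}}N^{-\beta_i-2}\le N^{|w|-1-\beta(w^+/w)+C\eta}.\qquad\square$$

The next lemma is the central step. It shows that sessions of intermediate length cannot improve on (3).

**Lemma 7** Suppose (UB) holds at a stage, and let $\tau<t\le\tau+\Delta$. Then (UB) holds for passages of that stage of length up to $N^{t+\eta}$, with mass bound $N^{t(|w|-1)-c^t(q,w,q')+C\eta}$.

**Proof** *Step 1: erasing loops.* Label each rest time of the passage by its class and its set of active long sessions. Starting from the left end, jump to the last rest time with the same label, keep the interval up to the next rest time, and repeat.

The kept intervals $I_1,\dots,I_p$ are passages of length at most $N^{\tau+\eta}$, of types $(q_{l-1},w_l,q_l)$ say. They join distinct labels $\lambda_0,\dots,\lambda_p$. We have $p\ge1$ because the original triple is nontrivial.

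The two ends of an erased interval have the same active sessions. A session that starts or ends in it therefore does both. Hence $w^+:=w_1\cdots w_p$ is an extension of $w$. Its inserted pairs are sessions that start in one kept interval and end in another. We call these *bridges*. Each bridge is active at a rest time, so its length is at least $N^\tau$. Because the labels are distinct, we also have:

(∗) If every letter of $w_l\cdots w_{l'}$ belongs to a bridge with both letters in this string, then $q_{l-1}\ne q_{l'}$.

In particular, every kept interval has nontrivial type.

*Step 2: $p$ is bounded.* Let $\nu$ bound the number of sinks of any $h_k$. Let $f(i)$ be the largest number of consecutive labels that have $i$ sessions in common. On $G$ we have $f(B)=0$.

Take such a run, with a common set $\mathcal A$ of size $i$. At most $\nu$ of its labels have active set exactly $\mathcal A$, and these split the others into at most $\nu+1$ subruns. In a subrun, choose a session outside $\mathcal A$ from the first label. Follow it up to the first label that lacks it, choose another there, and continue.

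Each new session is active at the right end of the kept interval in which its predecessor ended. The chosen sessions thus form a chain, and there are fewer than $B$ of them. Each accounts for at most $f(i+1)$ labels. Hence
$$f(i)\le\nu+(\nu+1)Bf(i+1),$$
and $p+1=f(0)$ is bounded in terms of $B$ and $\nu$.

*Step 3: counting.* Since $|w_l|\le2B$, there are boundedly many choices of words, classes and pairings satisfying (∗). Fix one, and write $c_l:=c(q_{l-1},w_l,q_l)$.

Take patterns of span at most $N^{\tau+\eta}$ from the $p$ families given by (UB), with origins $b_1<\dots<b_p$ and total span at most $N^{t+\eta}$. Turn the paired letters into bridges, requiring length at least $N^\tau$. The patterns assembled in this way form our new family. By Steps 1 and 2, the passage contains one of them.

Divide the range of each gap $b_{l+1}-b_l$ into $O(L)$ cells, dyadically between $N^\tau$ and $N^t$. To each cell we can assign $g_l\in[0,D]$ such that the cell has at most $2N^{\tau+g_l+\eta}$ elements, and $\max(b_{l+1}-b_l,N^\tau)\ge N^{\tau+g_l}$ on it.

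A bridge of length $\ell$ from $I_l$ to $I_{l'}$ satisfies $b_{l'}-b_l\le\ell+N^{\tau+\eta}\le2N^\eta\ell$. Therefore
$$\ell\ge\tfrac12N^{\tau-\eta+\max_{l\le v<l'}g_v}.$$
Multiply the masses of the $p$ families, the sizes of the cells and the means of the bridges. A given choice of cells contributes mass at most $N^{\chi(g)+C\eta}$, where
$$\chi(g):=\tau(|w|-1)-\sum_lc_l-\tau\beta(w^+/w)-\Phi(g),$$
$$\Phi(g):=\sum_{\text{bridges}}(\beta_i+2)\max_{l\le v<l'}g_v-\sum_{v=1}^{p-1}g_v.$$

*Step 4: only extreme gaps matter.* We have $\Phi(g)=\int_0^D\Phi(\mathbf 1\{g>s\})\,ds$. Hence $\Phi(g)\ge D\,\Phi(\mathbf 1_\Gamma)$ for some set $\Gamma$ of gaps.

Cutting at $\Gamma$ collects the kept intervals into $|\Gamma|+1$ groups. Suppose that $m$ bridges join different groups, and let $\beta'$ be the sum of their $\beta_i$. Delete the letters of all other bridges. Let $w'_v$ be the resulting word of group $v$, and $c'_v$ its cost between the first and last classes of that group. By (4),
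$$\sum_vc'_v\le\sum_lc_l+\tau\big(\beta(w^+/w)-\beta'\big).$$
By (∗), no group is trivial, so the groups form a route for $(q,w,q')$. Since $\sum_v|w'_v|=|w|+2m$,
$$\Phi(\mathbf 1_\Gamma)=\beta'+2m-|\Gamma|=\beta'+\sum_v(|w'_v|-1)-(|w|-1).$$
Consequently
$$\chi(g)\le t(|w|-1)-t\beta'-\sum_v\big[c'_v+(|w'_v|-1)D\big]\le t(|w|-1)-c^t(q,w,q').$$
Summing over the $N^{o(1)}$ choices proves the lemma. □

Let $q\ne q'$ be classes of load $k$. Under $P_{I,x}^k$, a time at which the state is in either class has no active random long session, so it is a rest time. Under the hypotheses of Lemmas 4 and 7, the Mecke formula and a sum over origins therefore give, for $|I|\le N^{t+\eta}$,
$$P_{I,x}^k(\text{the state is in }q\text{ at some time and later in }q')\le N^{-c^t(q,\emptyset,q')+C\eta}+N^{-A}.\tag{7}$$
Here $A$ is arbitrary, and $C$ depends on $A$ but not on $\eta$.

**Lemma 8** Suppose (R), (LB) and (UB) hold up to the present stage. Let $\tau<t<\tau+\Delta$ and $|I|=\Theta(N^t)$. Then, for initial states in $q$ and $e'\in q'$,
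$$Z_I(x,w,e')\ge N^{t|w|-c^t(q,w,q')-o(1)}.$$

**Proof** We may assume the cost is finite. Take an optimal route, and write $c_l:=c(q_{l-1},w_l,q_l)$. No inserted pair lies within a single $w_l$. Otherwise, by (4), deleting the pair, and dropping the factor if it becomes trivial, would lower (3).

Divide $I$ into $2p+1$ nearly equal parts and fix a small $\eta$. Tile part $2l$ with blocks of the length supplied by (LB) for $(q_{l-1},w_l,q_l)$. There are at least $N^{D-2\eta}$ of them. Reserve one more block at the right end of $I$, of the length supplied for $(q',\emptyset,q')$.

Choose one block $I_l$ from each tiling, and times $u$ for $w^+$ that put the letters of $w_l$ in $I_l$. Consider the event that:

- no random long session is active at an end of a chosen or reserved block;
- the state is in $q_l$ at the end of $I_l$, and at $e'$ at the end of $I$;
- on each of the $p+1$ remaining intervals, the state ends in the class in which it began and visits no other class of that load.

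The remaining intervals have length $\Theta(N^t)$. By (R), (7) and Lemma 1, the last requirement has conditional probability $1-o(1)$ on each of them.

For fixed $u$, different choices of blocks give disjoint events. To see this, let $l$ be the first index at which two choices differ. Then $w_l=\emptyset$, since otherwise $u$ determines the block. At the end of the earlier block, one event puts the state in $q_l\ne q_{l-1}$, which the other forbids.

We may therefore sum over blocks and times. By cutting and (LB),
$$\sum_uP_{I,x}^{k,w^+,u}(\text{final state at }e')\ge N^{pD+\tau|w^+|-\sum_lc_l-C\eta},$$
where the sum is over the time vectors just described. In these, the letters of each inserted pair are $\Theta(N^t)$ apart. Lemma 5 now bounds $Z_I$ below by $N$ to the power
$$t|w|-t\beta(w^+/w)-\sum_l\big[c_l+(|w_l|-1)D\big]-C\eta.$$
Let $\eta\downarrow0$. □

**Lemma 9** Every stage satisfies (R), (LB) and (UB).

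**Proof** Lemma 6 starts the induction. Suppose the statements hold up to a stage with $\Delta<\infty$, and let $\tau'=\tau+\Delta$.

New rest times are also old rest times. Thus Lemma 7 with $t=\tau'$, and a union over the constituents of the new classes, give the new (UB).

The cost of a fixed route is continuous in $t$, so $\limsup_{t\uparrow\tau'}c^t\le c^{\tau'}$. Lemma 8 with $t$ close to $\tau'$ gives the new (LB).

For (R), cutting allows us to assume $|I|=\lfloor N^{\tau'+\eta}\rfloor$, with $\eta$ as small as we wish. By Lemma 8, choose $t\in(\tau,\tau')$ such that a block of $\lfloor N^t\rfloor$ steps takes any old class to a recurrent one with probability at least $N^{-\eta/2}$.

Cut out $\lfloor N^\eta/2\rfloor$ successive pairs of such blocks. By the old (R), each pair ends in a recurrent class with conditional probability at least $N^{-\eta/2}/2$. So a recurrent class of load $k$ is visited with probability at least $1-N^{-\gamma}$.

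From a recurrent class, $c^{\tau'}$ is positive towards every old class outside the new class containing it. For small $\eta$, (7) shows that such a class is subsequently visited with probability at most $N^{-\gamma}$. Finally, by the old (R), the final state is in some old class with probability at least $1-N^{-\gamma}$. Together these give the new (R). □

## 4 Main results

**Proof of Theorem 1:**

Put $t=1/\kappa$ and use stage $j$. For an integer $m$, take $N=m^\kappa$. Then $a(n)=\Theta(1/N)$ on $(m/2,2m]$, an interval of length $\Theta(N^t)$. The probability that (6) fails there is negligible.

Let $Q(m)$ be the member of $\mathcal Q_j$ nearest to $x_m$. For $m\le n\le2m$, apply (R) to the intervals from $\lceil m/2\rceil$ to $m$ and to $n$. Apply (7) and Lemma 1 to the second of them. This gives
$$P\big(Q(n)=Q(m),\ \operatorname{dist}(x_n,Q(m))\le C/\log m\big)\ge1-Cm^{-\gamma}.\tag{8}$$
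By the Borel–Cantelli lemma, $Q(2^i)$ is a.s. eventually constant. Call its limit $Q$. Summing (8) over dyadic times yields
$$P(Q(n)\ne Q)+P\big(\operatorname{dist}(x_n,Q)>C/\log n\big)\le Cn^{-\gamma}.\tag{9}$$
Since the iterates are bounded, (i) follows.

We may take $\gamma<1$. By (9), the series $\sum_nn^{\gamma/2-1}\mathbf 1\{\operatorname{dist}(x_n,Q)>C/\log n\}$ converges a.s. Kronecker's lemma gives (ii) for $e\notin Q$.

For the other half of (ii), fix $t_0\in(\tau_j,t)$, and let $\gamma_0$ be its exponent in (R). Take $0<\eta<\min(t-t_0,\gamma_0/2,\beta/4)$. Starting at $m$, cut out $\lfloor N^\eta\rfloor$ successive blocks of length $\lfloor N^{t-\eta}\rfloor$. By (R) and (7), they all begin in $Q(m)$ with probability at least $1-N^{-\gamma}$.

Suppose a block begins in $q$, and let $e\in q$. By Lemma 8 and one further cut, the state is at $e$ with probability at least $N^{-o(1)}$ at each time in the second half of the block. The fraction of the block spent at $e$ lies in $[0,1]$ and has mean at least $N^{-o(1)}$. It therefore exceeds $N^{-\eta/2}$ with probability at least $N^{-\eta/2}$.

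Under the cutting condition, the probability that all blocks begin in $q$ and none achieves this fraction is negligible. Thus, with probability at least $1-N^{-\gamma}$, the state is at each $e\in Q(m)$ at least $m^{1-2\kappa\eta}$ times in $(m,2m]$. Apply the Borel–Cantelli lemma along $m=2^i$, and let $\eta\downarrow0$ along a sequence. This proves (ii).

For (iii), take $N=n_0^\kappa$. With probability tending to one, no long session is active in the first $\lceil NL^3\rceil$ steps, and by Lemma 3 the state reaches $q$. By (R) and (7), $P(Q(2n_0)=q)\to1$. The bound (9), which holds uniformly for $n\ge2n_0$, completes the proof. □

## 5 Constant stepsize schemes

For a constant stepsize, the costs (3) are exact exponents.

**Theorem 2** Assume (A1) and (A2), let $a(n)\equiv1/N$, and let $N\to\infty$.

(i) Let $\tau_j<t<\tau_{j+1}$ and $n=\lfloor N^t\rfloor$. From any initial point, the state at time $n$ is in a member of $\mathcal Q_j$ with probability at least $1-N^{-\gamma}$.

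(ii) For the same $n$, if $x_0\in q\in\mathcal Q_j$ and $e'\in q'\in\mathcal Q_j$, then
$$P\big(\|x_n-e'\|\le1/\log N\ \big|\ k_0=k_n=0\big)=N^{-c_j^t(q,\emptyset,q')+o(1)}.$$
An infinite cost means here that the probability is negligible.

(iii) Let $j<J$ and $x_0\in q\in\mathcal Q_j\setminus\mathcal Q_{j+1}$. The first time $T$ at which the state is in another member of $\mathcal Q_j$ satisfies $\log T/\log N\to\tau_{j+1}$ in probability.

**Proof** Part (i) is (R). The conditional law in (ii) is $P^0_{(0,n],x_0}$, averaged over the short sessions. The lower bound is Lemma 8. The upper bound is trivial if $q=q'$, and otherwise follows from (7) on taking $A$ large and then $\eta$ small.

In (iii), (7) and Lemma 1 give $P(T\le N^t)\to0$ for $t<\tau_{j+1}$. Since $q\notin\mathcal Q_{j+1}$, it leads to some $q'\ne q$. Given a small $\eta$, choose $t<\tau_{j+1}$ such that a block of $\lfloor N^t\rfloor$ steps takes $q$ to $q'$ with probability at least $N^{-\eta/2}$.

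Run $\lfloor N^\eta\rfloor$ such blocks. By (R), applied with a fixed $t_0\in(\tau_j,t)$ chosen before $\eta$, all of them end in classes with probability tending to one. Until time $T$ each block then starts in $q$. Hence $P(T\le N^{\tau_{j+1}+\eta})\to1$. □

## 6 Failure of the counting rule

**Theorem 3** Let $d=r=1$, $K=2$ and $1<\alpha=\alpha_1<2$. There is a scheme (1) satisfying (A1) and (A2), for which $h_0$ has exactly two sinks $e$ and $e'$, with the following properties.

(i) The least number of long sessions that can drive (2) from $e$ to $e'$ is three. Nevertheless, with stepsize $1/N$, the passage time is $N^{\alpha^2+o(1)}$ in probability, and $\alpha^2<1+3(\alpha-1)$.

(ii) Let $a(n)=\Theta(n^{-\kappa})$. If $0<\kappa<\alpha^{-2}$, then $x_n\to e'$ in mean from every initial point. If $\alpha^{-2}<\kappa<1$ and $\kappa\ne1/\alpha$, a scheme started at $e$ at time $n_0$ selects $Q=\{e\}$ with probability tending to one as $n_0\to\infty$.

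**Proof** Let $X=[-12,12]$ and $|M_n|\le1/2$. Take smooth fields equal to $-\operatorname{sign}x$ near $\partial X$, with exactly the following zeros, all simple.

| Field | Sinks | Unstable zeros |
|---|---|---|
| $h_0$ | $0,\ 9$ | $8$ |
| $h_1$ | $1,\ 5,\ 10$ | $2,\ 6$ |
| $h_2$ | $3,\ 11$ | $4$ |

These fields determine $H$ (see the appendix), which also equals $-\operatorname{sign}x$ near $\partial X$. Condition (A1) holds with $V_k'=-h_k$. By the appendix, an arbitrarily small perturbation ensures (A2). It preserves the order of the zeros, and we keep their names. Put $e=0$ and $e'=9$.

On $(1,2)$ and $(5,6)$ only $h_2$ is positive, and on $(3,4)$ only $h_1$ is. To move from $0$ to $9$, the load must therefore reach $2$, return to $1$, and reach $2$ again. This requires three sessions, and the word $++-+--$ achieves it. So $c(0,\emptyset,9)=3\beta$.

At load $1$, one additional session takes $1$ to $5$, and one takes $5$ to $10$. No leftward transition between sinks is possible at load $0$ or $1$, because all fields are positive on $(8,9)$, and $h_1,h_2$ are positive on $(4,5)$. At loads $k\ge2$, additional sessions have no effect. Hence $\Delta=\beta$ and $\tau_1=\alpha$. The only class of load $1$ at stage $1$ is $\{10\}$.

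Now evaluate (3) for $(0,\emptyset,9)$ at $t=\alpha$. Without inserted pairs the cost is $3\beta-\beta=2\beta$. With an inserted pair it is at least $\alpha\beta$. This value is attained by the route with words $+,\emptyset,\emptyset,-$ through the sinks $0,1,5,10,9$.

Since $\alpha<2$, the new cost is $\alpha\beta$. It is the only finite cost of the empty word between distinct classes at stage $1$. Therefore
$$\tau_2=\alpha+\alpha\beta=\alpha^2,\qquad\mathcal Q_0=\mathcal Q_1=\{\{0\},\{9\}\},\qquad\mathcal Q_2=\{\{9\}\},$$
and $J=2$. Both claims follow from Theorems 1 and 2, together with $\alpha^2-3\alpha+2=(\alpha-1)(\alpha-2)<0$. □

The optimal route has a simple description. Sessions of length about $N$ arrive once in $N^\alpha$ steps. A session of length about $N^\alpha$ thus receives the two further sessions it needs at no polynomial cost, and such a session arrives once in $N^{\alpha^2}$ steps. For $\alpha<\sqrt2$, the range $\kappa<\alpha^{-2}$ includes square summable stepsizes.

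## 7 Miscellaneous remarks

1. *Depth of wells:* The relations $e\xrightarrow{w}e'$, and hence the hierarchy, are unchanged if each $h_k$ is multiplied by a smooth positive function. In Theorem 3 we may therefore make $e$ the global minimizer of $V_0$. For $\kappa<\alpha^{-2}$, the gradient scheme then converges in mean to the worse of the two minima from every initial point.

2. *Critical exponents:* Theorem 1 omits the finitely many values $\kappa=1/\tau_j$. Our hypothesis on $\mu_i$ and our estimates do not resolve subpolynomial factors, which would matter there. For the same reason, we do not identify limiting proportions of time within a class.

3. *Scope:* The cap $K$ leaves finitely many vector fields, which is what makes the hierarchy terminate. Periodic attractors, traffic controlled by the iterates, and the unbounded additive noise of [1] are not covered.

## Appendix: Genericity of (A2)

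**Proposition** In the space of smooth $H$ satisfying the conditions listed after (1), with the $C^\infty$ topology, there is a residual set on which (A1) implies (A2).

**Proof** The linear map from $(H(\cdot,y))_y$ to $(h_k)_k$, with indices in $\{0,\dots,K\}^r$, is given by a triangular stochastic matrix with positive diagonal. We may thus prescribe and perturb the fields $h_k$ independently. Below, an *equilibrium* is one of these fields together with one of its hyperbolic zeros, and $W^u,W^s$ denote its unstable and stable manifolds.

A *connection* from $z$ to $z'$ is a solution on $\mathbb R$ with finitely many switches that tends to $z$ at $-\infty$ and to $z'$ at $+\infty$, under their respective fields. Its position at the last switch is a smooth function $\Psi$ of its position in $W^u(z)$ at the first switch and of the nonzero durations between switches. If there is no switch, $\Psi$ is the inclusion of $W^u(z)$.

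Call the connection *transverse* if $\Psi$ is transverse to $W^s(z')$ at the corresponding point. Call it *simple* if $z\ne z'$ and no intermediate arc of positive duration rests at $z'$ under the field of $z'$.

*Generically, all simple connections are transverse.* We follow the Kupka–Smale argument ([12], Chapter 3). For a simple connection, the earlier arcs governed by the field of $z'$ avoid a neighbourhood $O$ of $z'$. Perturbing this field within $O$ leaves $\Psi$ locally unchanged.

Such perturbations can move $W^s(z')$ in every direction near the value of $\Psi$. If the final arc is nonconstant, use bump functions about one of its points in $O$. If it is constant, translate the field near $z'$.

By Sard's theorem, the families having a nontransverse connection in a small compact neighbourhood of the given one form, locally, a closed nowhere dense set. By second countability, countably many such neighbourhoods cover all pairs of a family and a simple connection. This gives the residual set. Fix a family in it that satisfies (A1).

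*Approximate solutions yield chains of connections.* Take $\epsilon$-solutions as in (A2), with $\epsilon\to0$. The time they spend outside fixed small balls about the zeros of the current field is bounded. Otherwise, along a subsequence, one arc would return arbitrarily close to some non-equilibrium point after arbitrarily long times. That point would be chain recurrent, which (A1) excludes ([3], Proposition 6.4).

Applying this also to balls of half the radius, we see that the switches and the times outside the balls are covered by boundedly many unit intervals. Along a subsequence these form clusters of bounded diameter whose mutual distances diverge. Extend the paths by the constants $e$ and $e'$, and pass to a locally uniform limit around each cluster. A half-orbit that stays in a small ball about a hyperbolic zero converges to it. We thus obtain a finite chain of connections from $e$ to $e'$ whose words concatenate to $w$.

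If one of these connections has $z=z'$, replace it by the constant path with all durations zero, which is transverse by hyperbolicity. If it otherwise fails to be simple, stop it when it first rests at $z'$ and set the remaining durations to zero. The words are unchanged, and all the connections are now transverse.

*Gluing.* Call $z$ *accessible with word $v$* if some disc of endpoints of $0$-solutions from $e$ with word $v$ meets $W^s(z)$ transversally. The sink $e$ is accessible with the empty word.

The inclination lemma ([12], Chapter 2) states that the forward images of such a disc contain discs converging in $C^1$ to any given compact disc of $W^u(z)$. Transverse intersections persist under $C^1$ perturbation. Hence a transverse connection from $z$ to $z'$ with word $v'$ makes $z'$ accessible with word $vv'$.

By induction along the chain, $e'$ is accessible with word $w$. Since $W^s(e')$ is the basin of $e'$, this says that $e\xrightarrow{w}e'$. □
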